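# A Tight Lower Bound for Permutation-Based Block Successive Upper-Bound Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Permutation-based randomized block successive upper-bound minimization (PR-BSUM) updates each of $m$ blocks once per epoch, in random order. Its convergence proof, due to Shi, Sun, Lu, Hong and Razaviyayn, uses only the first update of each epoch. We determine how much the other updates can add in the worst case. Suppose that the objective is possibly nonconvex with an $L$-Lipschitz gradient, and that the surrogates are $\mu$-strongly convex with $\ell$-Lipschitz gradients, where $\mu\le\ell\le L$. Let $\Delta$ be the initial objective gap, and let $\ell\Delta/\epsilon^2$ exceed an absolute constant. We prove that the worst-case expected number of epochs needed to reach an $\epsilon$-stationary point is $\Theta(\min\{m,L/\mu\}\,\ell\Delta/\epsilon^2)$. Independent sampling needs only $\Theta(\ell\Delta/\epsilon^2)$. The hard instances are unconstrained, have high-dimensional blocks, and are slow for every sequence of permutations. For sufficiently small $\epsilon$, the same lower bound with $\mu=\ell$ holds for ordinary block gradient descent with block Lipschitz gradients.

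**Index Terms**—Block coordinate descent, block successive upper-bound minimization, random permutation, nonconvex optimization, lower bound.

## I. Introduction

Large nonconvex problems are often solved one block of variables at a time. An example is symmetric nonnegative matrix factorization (SNMF), which minimizes $\|\mathbf M-\mathbf X\mathbf X^T\|^2$ over $\mathbf X\ge0$ and can be treated entry by entry or row by row [1], [2]. In the BSUM framework [3], each block update minimizes a locally tight upper bound of the objective, called a surrogate. The general problem is

$$
\min\ f(x_1,\dots,x_m)\quad\text{s.t. } x\in\mathcal X\triangleq\mathcal X_1\times\cdots\times\mathcal X_m, \tag{1}
$$

where each $\mathcal X_i$ is a closed convex set.

Shi et al. [1, Theorem 3.1] proved that, when every epoch uses a fresh random permutation of the blocks, all limit points of BSUM are stationary with probability one. The subproblems need not have unique solutions, whereas the cyclic rule can fail without uniqueness [4]. Their proof keeps the decrease produced by the first block of each permutation and discards the rest. Made quantitative, it gives a guarantee $m$ times weaker than the one for independent sampling [5], [6]. One might expect the discarded updates to close this gap.

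The convex theory supports that expectation. Cyclic coordinate descent can be slower than independent sampling by a factor of order $m^2$ [7], but random permutations repair the known bad examples [8] and even outperform independent sampling on some quadratics [9]. Sun, Luo and Ye [10] conjectured that the two random rules have comparable complexity. Li and Sun [11] recently proved this for coordinate gradient steps on unconstrained smooth strongly convex functions.

For nonconvex problems, the published rates that we know of make no use of the randomness of the order. Deng and Lan [12], building on [13], obtain $O((\ell+mL^2/\ell)\Delta/\epsilon^2)$ epochs for unconstrained block gradient steps of size $1/\ell$. Cai et al. [14] analyze the cyclic rule under a matrix-weighted Lipschitz condition. Examples in which reshuffling hurts are known for stochastic gradient methods [15], but they concern a different algorithm.

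We establish three results, in which $S\triangleq\min\{m,L/\mu\}$ and $B\triangleq\ell\Delta/\epsilon^2$.

- PR-BSUM with smooth, strongly convex surrogates needs $O(SB)$ epochs in expectation, with or without constraints.
- Our main result is a matching $\Omega(SB)$ lower bound for all $m$, all $0<\mu\le\ell\le L$, and all $B$ above an absolute constant. It holds for every sequence of permutations and covers the iterates inside the epochs. Thus the first-block argument of [1] is optimal up to a constant when $L/\mu\ge m$.
- For block gradient descent ($\mu=\ell$), we may also require the block gradients of $f$ to be $\ell$-Lipschitz. We then obtain $\Omega(\min\{S,\sqrt S\ln B\}B)$ epochs, which is tight once $\ln B\ge\sqrt S$.

The lower bounds concern the general framework of [1, Section III]. The hard instances are not SNMF problems, and their block dimension grows with the number of epochs. When $\mu<\ell$, the surrogates are constructed together with the objective.

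Section II proves the upper bound, and Section III proves the matching lower bound. Section IV treats block Lipschitz gradients, and Section V concludes. Derivative estimates are collected in the appendices.

*Notations*: $\|\cdot\|$ is the Euclidean norm, or the operator norm for derivatives. $\nabla_if$ is the gradient in block $i$, and a *block Hessian* is a diagonal block of $\nabla^2f$. For a set $U$ of blocks, $p_U$ agrees with $p$ on $U$ and vanishes elsewhere. The letters $c,C$ denote positive absolute constants that may change from line to line. We fix a nondecreasing $C^\infty$ function $\gamma$ with $\gamma=0$ on $(-\infty,0]$, $\gamma=1$ on $[1,\infty)$, and $\gamma'\le2$.

## II. The PR-BSUM Algorithm and Its Upper Complexity Bound

### A. The algorithm and the complexity measure

We use a quantitative form of [1, Assumption 3.1].

**Assumption 2.1.** Let $0<\mu\le\ell\le L$. The gradient of $f$ is $L$-Lipschitz on $\mathcal X$, and $f(x^0)-\inf_{\mathcal X}f\le\Delta$. For all $i$, $x\in\mathcal X$ and $y\in\mathcal X_i$:

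1. $u_i(x_i;x)=f(x)$ and $\nabla u_i(x_i;x)=\nabla_if(x)$;
2. $u_i(y;x)\ge f(x_{<i},y,x_{>i})$;
3. $u_i$ is continuous in $(y,x)$;
4. $u_i(\cdot;x)$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient.

**Table I. The PR-BSUM algorithm of [1]**

| Step | Operation in epoch $k+1$ |
|---|---|
| 1 | Set $x=x^k$ and draw a uniformly random permutation of the blocks. |
| 2 | For each block $i$ in that order, replace $x_i$ by $\arg\min_{y\in\mathcal X_i}u_i(y;x)$. |
| 3 | Set $x^{k+1}=x$. |

Under *independent sampling*, each update instead selects a uniformly random block, and an epoch means $m$ updates.

Whenever $x_i+w\in\mathcal X_i$, Assumption 2.1 gives

$$
f(x_{<i},x_i+w,x_{>i})\le u_i(x_i+w;x)\le f(x)+\langle\nabla_if(x),w\rangle+\tfrac\ell2\|w\|^2. \tag{2}
$$

We call the right-hand side the *standard surrogate*. It has $\mu=\ell$ and yields block gradient descent with stepsize $1/\ell$.

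Stationarity is measured by

$$
G(x)\triangleq\ell\big(x-\operatorname{proj}_{\mathcal X}(x-\nabla f(x)/\ell)\big),
$$

which equals $\nabla f(x)$ in the unconstrained case. Let $N_\epsilon$ be the number of block updates made before $\|G\|\le\epsilon$ first holds, divided by $m$.

### B. The upper bound

**Lemma 2.1.** Suppose that updating block $i$ at $x$ moves it by $d$ and decreases $f$ by $\delta$. Then, whenever $x_i+w\in\mathcal X_i$,

$$
\delta\ge\tfrac\mu2\|d\|^2, \tag{3}
$$

$$
\delta\ge-\langle\nabla_if(x),w\rangle-\tfrac\ell2\|w\|^2, \tag{4}
$$

$$
\langle\nabla_if(x),d-w\rangle\le\ell\|d\|\,\|d-w\|. \tag{5}
$$

*Proof.* We have $\delta\ge u_i(x_i;x)-u_i(x_i+d;x)$, and $x_i+d$ minimizes the surrogate. Strong convexity now gives (3), and (2) gives (4). For (5), combine the optimality condition $\langle\nabla u_i(x_i+d;x),d-w\rangle\le0$ with $\|\nabla u_i(x_i+d;x)-\nabla_if(x)\|\le\ell\|d\|$. ∎

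The next proof follows a comparison point whose blocks are overwritten as the algorithm visits them. This device appears in [11, Lemma 3.1]. The induction there also works with a negative convexity parameter, so we claim no novelty for the upper bound in the special case of unconstrained gradient steps.

**Theorem 2.1.** Under Assumption 2.1, PR-BSUM satisfies

$$
\mathbb E\big[f(x^k)-f(x^{k+1})\mid x^k\big]\ge\frac{\|G(x^k)\|^2}{296\,S\ell}, \tag{6}
$$

and $\mathbb EN_\epsilon\le296\,SB$. Independent sampling satisfies $\mathbb EN_\epsilon\le2B$.

*Proof.* Condition on $x^k$, and let $D$ be the left-hand side of (6). Let $y^t$ be the point after $t$ updates of the epoch, $U_t$ the set of unvisited blocks, and $\delta_t=f(y^t)-f(y^{t+1})\ge0$.

Put $q=-G(x^k)/\ell$. The projection inequality gives $\langle\nabla f(y^0),q\rangle\le-\ell\|q\|^2$. Applying (4) with $w=q_i$ to the first update, we obtain

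$$
D\ge\mathbb E\delta_0\ge\frac{\|G(x^k)\|^2}{2m\ell}. \tag{7}
$$

This is the first-block argument of [1].

Now put $\kappa=L/\ell$, $p=q/(9\kappa)$ and $\bar y^t=y^t+p_{U_t}$. The point $\bar y^t$ is feasible because the blocks in $U_t$ have not moved. Let $e^t=\nabla f(\bar y^t)-\nabla f(y^t)$, so that $\|e^t\|\le L\|p_{U_t}\|$.

If the next update moves block $i$ by $d$, then that block of $\bar y^t$ moves by $d-p_i$. By (2), (5) and Young's inequality,

$$
\begin{aligned}
f(\bar y^{t+1})-f(\bar y^t)
&\le(\|e^t_i\|+\ell\|d\|)\|d-p_i\|+\tfrac\ell2\|d-p_i\|^2\\
&\le\tfrac1{2\ell}\|e_i^t\|^2+3\ell\|p_i\|^2+\tfrac72\ell\|d\|^2 .
\end{aligned}
$$

Given the past, $i$ is uniform on $U_t$, and $U_t$ is itself a uniformly random subset of its size. Hence $\mathbb E\|p_i\|^2=\|p\|^2/m$ and $\mathbb E\|e_i^t\|^2\le L^2\|p\|^2/m$. Summing and using (3), we get, for $0\le t<m/\kappa$,

$$
\mathbb Ef(\bar y^t)\le f(\bar y^0)+\tfrac72L\|p\|^2+7(\ell/\mu)D.
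$$

The Lipschitz continuity of $\nabla f$ also gives

$$
f(\bar y^0)\le f(y^0)-9L\|p\|^2+\tfrac L2\|p\|^2,
$$

$$
\mathbb Ef(\bar y^t)\ge f(y^0)-D+\mathbb E\langle\nabla f(y^t),p_{U_t}\rangle-\tfrac L2\|p\|^2 .
$$

Combining the three inequalities and multiplying by $9\kappa$ yields

$$
-\mathbb E\langle\nabla f(y^t),q_{U_t}\rangle\ge\tfrac\ell2\|q\|^2-72(L/\mu)D.
$$

Each block of $U_t$ comes next with probability at least $1/m$, and all decreases are nonnegative. Thus (4) with $w=q_i/2$ gives

$$
m\,\mathbb E\delta_t\ge\tfrac\ell8\|q\|^2-36(L/\mu)D.
$$

The average of the left-hand side over the $\lceil m/\kappa\rceil$ values of $t$ is at most $\kappa D\le(L/\mu)D$. Hence $296(L/\mu)D\ge\ell\|q\|^2$, which together with (7) proves (6).

Finally, sum (6) over the epochs preceding the first $k$ with $\|G(x^k)\|\le\epsilon$. The total decrease is at most $\Delta$, so $\mathbb EN_\epsilon\le296SB$. Under independent sampling, the bound on $\mathbb E\delta_0$ in (7) applies to every update, and the same summation gives $2B$. ∎

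**Remark 2.1.** For SNMF, $L$ and $\ell$ are finite on a box containing the initial level set. The scalar surrogate of [1] for the entry $X_{ij}$ has second derivative $12x^2+4\max\{\pi_{ij},0\}$, where

$$
\pi_{ij}=\sum_{k\ne i}X_{kj}^2+\sum_{l\ne j}X_{il}^2-M_{ii}.
$$

Inequality (7) does not use $\mu$ and always applies on this box. The bound involving $L/\mu$ applies if $4\pi_{ij}\ge\mu$ at all updates, or if a proximal term of weight $\mu$ is added.

## III. A Matching Lower Bound for All Permutation Rules

**Theorem 3.1.** There are absolute constants $c,C>0$ with the following property. Let $m\ge1$, $0<\mu\le\ell\le L$ and $B\ge C$. Then there is an unconstrained instance satisfying Assumption 2.1, with $f\in C^\infty$ and quadratic surrogates with diagonal Hessians, such that

$$
N_\epsilon\ge c\,SB\qquad\text{for every sequence of permutations.}
$$

If $\mu=\ell$, the surrogates are the standard ones.

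In the construction, the first blocks visited in an epoch leave marks. The objective then moves its large gradient onto marked blocks, which cannot be selected again in that epoch. A clock moves the gradient back shortly before the epoch ends. The gradient is therefore always large, but its large part is available to the algorithm during only an $O(1/S)$ fraction of the updates.

We first dispose of bounded $S$.

**Lemma 3.1.** If $B\ge16$, there is an unconstrained instance with an $\ell$-Lipschitz gradient and standard surrogates on which $N_\epsilon\ge B/8$ for every sequence of blocks.

*Proof.* Take scalar blocks, $x^0=0$ and $f(x)=\psi(\sum_jx_j/\sqrt m)$, where

$$
\psi'(t)=-2\epsilon\big[1-\gamma\big(\ell(t-t_0)/(4\epsilon)\big)\big],\qquad t_0=\Delta/(4\epsilon).
$$

Then $0\le\psi''\le\ell$, and the initial gap is at most $\Delta/2+8\epsilon^2/\ell\le\Delta$. While the argument of $\psi$ is at most $t_0$, the gradient has norm $2\epsilon$ and each update advances the argument by $2\epsilon/(m\ell)$. ∎

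Until Section III-D we work in normalized units, starting from $x^0=0$. Fix integers $T\ge1$ and $K\ge K_0$, and a number $\rho$, such that

$$
\nu\triangleq m/K\ge9,\qquad 1\le\rho\le\nu.
$$

The large absolute constant $K_0$ and a small absolute constant $\beta\le1/6$ are chosen in Lemma 3.4. Until then, no constant $C$ depends on them.

### A. The clock and the marks

Block $j$ contains a scalar $\xi_j$, and the *clock* is $s=\sum_j\xi_j/\sqrt K$. Fix a smooth $9$-periodic function $\phi$ with values in $[0,1]$, supported in $[5,6]$ modulo $9$, with $\phi(11/2)=1$. For $\tau\in[0,1]$, consider

$$
w(s)=1-\tau\phi(s),\qquad s_{t+1}=s_t+w(s_t)/K,\qquad s_0=0.
$$

If $\tau=0$, then $s_m=\nu\ge9$. If $\tau=1$ and $K_0$ is large, the recursion map is increasing and fixes $11/2$, so $s_m<11/2$. By continuity, we can fix $\tau\in[0,1)$ with $s_m=9$.

Then $s_{t+m}=s_t+9$. Counting forward from $0$ and backward from $9$ shows that the orbit passes through all multiples of $1/K$ in $[0,5]\cup[6,9]$.

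For each epoch $e=1,\dots,T$, introduce three *arrays* $a_e,b_{2e-1},b_{2e}\in\mathbb R^m$. Entry $j$ of each array belongs to block $j$. Their *starting times* are $9(e-1)+1$, $9(e-1)+3$ and $9(e-1)+7$, respectively. For an array $y$ with starting time $o_y$, define

$$
v_y=\sum_j\frac{y_j}{\sqrt K},\qquad V_y(s)=\gamma(s-o_y),\qquad \alpha_y(s)=K\big[V_y(s+1/K)-V_y(s)\big].
$$

The functions $\alpha_y$ take values in $[0,2]$ and are supported in the disjoint intervals $[o_y-1/K,o_y+1]$. Their derivatives of each order are bounded independently of $K$. Put

$$
f_0=\Phi(s)-\sum_y\alpha_y(s)\sin\big(v_y-V_y(s)\big),
$$

where $\Phi(0)=0$ and

$$
\Phi'(s)=-w(s)\big[1-\gamma(s-9T)\big]-\sum_y\alpha_y(s)V_y'(s).
$$

As a function of $(s,v)$, $f_0$ has Hessian norm at most $C$. The linear map $x\mapsto(s,v)$ has squared norm $\nu$, and its restriction to one block has squared norm $1/K$. Therefore

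$$
f_0\ge-CT,\qquad\|\nabla^2f_0\|\le C\nu,\qquad\|\nabla_{jj}^2f_0\|\le C/K. \tag{8}
$$

**Lemma 3.2.** For $T$ epochs, in any permutation orders, update the selected block $j$ by

$$
\xi_j\leftarrow\xi_j+w(s)/\sqrt K,\qquad y_j\leftarrow y_j+\alpha_y(s)/\sqrt K\quad\text{for all arrays }y. \tag{9}
$$

Then the following statements hold.

1. After $t$ updates, $s=s_t$ and $v_y=V_y(s)$ for all $y$. Moreover, (9) is the unit block gradient step for $f_0$.
2. An array $y$ changes only in the $K$ updates starting at clock values $o_y,\dots,o_y+1-1/K$. Afterwards it is called *complete*, and $\|y\|^2=n_*\in[1,2]$, where $n_*$ depends on neither $y$ nor the orders.
3. When block $j$ is about to be updated in epoch $e$, entry $j$ is zero in every array of epoch $e$ or later.

*Proof.* The claim $s=s_t$ is immediate. We have

$$
V_y\big(s+w(s)/K\big)-V_y(s)=\alpha_y(s)/K. \tag{10}
$$

This is the definition of $\alpha_y$ when $w(s)=1$, and both sides vanish otherwise. Thus $v_y=V_y(s)$ is preserved. At such points with $s\le9T$, we have $\partial_sf_0=-w(s)$ and $\partial_{v_y}f_0=-\alpha_y(s)$, which proves 1).

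The $K$ updates in 2) lie in one epoch, so they write distinct entries. By (10), the corresponding values of $\alpha_y$ have mean $1$. They lie in $[0,2]$, so their mean square $n_*$ lies in $[1,2]$.

Finally, 3) holds because block $j$ has not yet been visited in epoch $e$. ∎

### B. Moving the gradient onto visited blocks

For $i=0,\dots,2T$, define the *gate*

$$
\chi_i=\gamma\big(4\|b_i\|^2-1\big)\;\gamma\Big(4-4\sum_{l>i}\|b_l\|^2\Big),
$$

where the first factor is $1$ if $i=0$. The use of fresh coordinates at each stage, and of smooth gates on the later coordinates, is borrowed from nonconvex oracle lower bounds [16], [17].

Add scalars $h_j$ and $g_{0,j},\dots,g_{T,j}$ to block $j$, and put

$$
\theta_e=\sum_j\frac{g_{e,j}}{\sqrt{\rho K}},\qquad
\sigma(a)=\gamma(3-\|a\|^2)\,a,\qquad
z=\sum_{e=1}^T\chi_{2e-1}\,\sigma(a_e).
$$

Note that $\sigma(a)=a$ when $\|a\|^2\le2$. Let $\lambda=\sqrt{\nu/\rho}\ge1$ and $\Omega(z)=\omega(\|z\|)$, where $\omega(0)=0$ and

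$$
\omega'(t)=\Big[1-\gamma\Big(\frac{t-3}{\lambda^2}\Big)\Big]\int_0^t\gamma(3-t')\,dt'.
$$

Thus $\Omega(z)=\|z\|^2/2$ for $\|z\|\le2$, and $\Omega$ levels off slowly at larger radii. The objective is

$$
f=f_0+\beta W,\qquad W=W_1+W_2,
$$

$$
W_1=-\rho\sum_{e=0}^T\chi_{2e}\sin\theta_e,\qquad
W_2=\rho\big[\Omega(z)-\Omega(z+\lambda h)\big].
$$

Appendix A shows that at most five gates are active at any point, that the gates have bounded derivatives, and that

$$
|W|\le C\nu,\qquad\|\nabla^2W\|\le C\nu,\qquad\nabla^2_{jj}W\preceq C\rho I. \tag{11}
$$

When $h=0$, the term $W_2$ vanishes and so does its gradient in every variable other than $h$. Its gradient in $h$ is a multiple of $z$, and

$$
\nabla_hW_2=-\sqrt{\rho\nu}\,z\qquad\text{if }h=0,\ \|z\|\le2. \tag{12}
$$

At clock value $s$, call $\xi_j$ *soft*, and also call $y_j$ soft if $\alpha_y(s)\ne0$. All other coordinates of block $j$ are *stiff*. Let $H_j^*(s)$ be the diagonal matrix with entry $1$ on soft coordinates and $\rho$ on stiff ones.

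**Lemma 3.3.** Run $x_j\leftarrow x_j-H_j^*(s)^{-1}\nabla_jf(x)$ for $T$ epochs, in any permutation orders. Then the clock and the arrays follow (9), and every iterate satisfies

$$
h=0,\qquad0\le\theta_e\le1/\rho\ \text{ for all }e,\qquad\|\nabla f\|\ge\tfrac\beta2\sqrt{\rho\nu}.
$$

*Proof.* We use induction on the updates. Suppose that block $j$ is about to be updated in epoch $e$.

*The arrays.* We claim that $\nabla_j\chi_i=0$ for every $i$. The derivative of $\chi_i$ in entry $j$ of $b_l$ is twice that entry times its derivative in $\|b_l\|^2$. If $b_l$ belongs to epoch $e$ or later, the entry is zero. Otherwise $\|b_l\|^2\ge1$, and the factor of $\chi_i$ containing $b_l$, if any, has zero derivative. The claim follows. Since $h=0$, the term $W$ does not affect the update of the clock or the arrays, and (9) holds.

*The variable $h$.* The odd gates of earlier epochs vanish because $b_{2e-2}$ is complete. Those of later epochs vanish because their arrays are zero. Hence $z=\chi_{2e-1}a_e$, and $z_j=0$ by Lemma 3.2. By (12), $h_j$ stays zero.

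*The variables $\theta$.* An update increases $\theta_l$ by $\beta\chi_{2l}\cos\theta_l/(\rho K)$. The gate $\chi_{2l}$ can be nonzero only when $9l-2<s<9l+4$, which covers at most $6K$ updates. Thus $0\le\theta_l\le6\beta/\rho\le1/\rho$.

*The gradient.* At any iterate, let $i$ be the largest index with $\|b_i\|^2\ge1/2$, or let $i=0$ if there is none. The arrays are written one after another, so $\sum_{l>i}\|b_l\|^2<1/2$ and $\chi_i=1$.

If $i=2l$, the gradient in $(g_{l,j})_j$ has norm $\beta\sqrt{\rho\nu}\cos\theta_l\ge\beta\sqrt{\rho\nu}/2$. If $i=2l-1$, then $z=a_l$ is complete, and (12) gives $\|\nabla_hf\|\ge\beta\sqrt{\rho\nu}$. ∎

### C. The surrogates

It remains to realize these steps as minimizers of valid upper bounds.

**Lemma 3.4.** If $\beta$ is small enough and $K_0$ is large enough, there are continuous diagonal matrix functions $H_j(x)$, with $I\preceq H_j(x)\preceq\rho I$, such that

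$$
u_j(x_j+d;x)=f(x)+\langle\nabla_jf(x),d\rangle+\tfrac12d^TH_j(x)d
$$

is an upper bound for all $x$ and $d$. In the first $T$ epochs, BSUM with these surrogates generates the iterates of Lemma 3.3.

*Proof.* By (8) and (11), $\nabla_{jj}^2f\preceq C(1/K+\beta\rho)I\preceq\rho I$. Hence the matrix $\rho I$ gives an upper bound at every point.

Let $\mathcal R_j$ be the finite set of points at which some run of Lemma 3.3 is about to update block $j$. Fix $x\in\mathcal R_j$, in epoch $e$. Split a displacement of block $j$ into its soft and stiff parts, $d=d'+d''$.

For every $d'$, the point $x+d'$ has $h=0$ and $z_j=0$. Indeed, if the soft array is $a_e$, then $b_{2e-1}=0$ and all odd gates vanish. Otherwise, entry $j$ of $a_e$ stays zero, and so do the odd gates of the other epochs. Consequently, $W_2$ and $\nabla_jW_2$ vanish at all points $x+d'$.

At these points we also have $\rho|\sin\theta_l|\le1$ for every $l$. So the second derivative of $W_1$ in the arrays has norm at most $C$. Its mixed derivative in the arrays and $(g_{l,j})_l$ has norm at most $C\rho/\sqrt{\rho K}\le C\sqrt\rho$. It follows that

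$$
W(x+d')-W(x)-\langle\nabla_jW(x),d'\rangle\le C\|d'\|^2,
$$

$$
\|\nabla_jW(x+d')-\nabla_jW(x)\|\le C\sqrt\rho\,\|d'\|.
$$

Apply (11) between $x+d'$ and $x+d$, and apply (8) to $f_0$. After Young's inequality, we obtain

$$
\begin{aligned}
f(x+d)-f(x)-\langle\nabla_jf(x),d\rangle
&\le C(1/K+\beta)\big(\|d'\|^2+\rho\|d''\|^2\big)\\
&\le\tfrac14d^TH_j^*(s)d,
\end{aligned} \tag{13}
$$

for suitable absolute constants $\beta$ and $K_0$.

The function $f$ has bounded third derivatives. Replacing $x$ by $\tilde x$ therefore changes the left-hand side of (13) by at most a fixed multiple of $\|x-\tilde x\|\|d\|^2$. Since (13) has the factor $1/4$ where only $1/2$ is needed, the same matrix gives an upper bound throughout a small ball around $x$.

Choose disjoint such balls around the points of $\mathcal R_j$. Inside each, let $H_j$ pass by continuous convex combinations from $H_j^*(s)$ at the center to $\rho I$ on the boundary. Put $H_j=\rho I$ elsewhere. ∎

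### D. Proof of Theorem 3.1

By (8) and (11), there is an absolute constant $C_0\ge K_0$ such that

$$
\|\nabla^2f\|\le C_0\nu,\qquad f(0)-\inf f\le C_0(T+\nu).
$$

If $S<18C_0$, use Lemma 3.1. Otherwise choose

$$
K=\lceil C_0m/S\rceil,\qquad\ell'=\min\{\ell,L/C_0\},\qquad\rho=\min\{\ell'/\mu,\nu\}.
$$

Then $K\ge K_0$ and $9\le S/(2C_0)\le\nu\le S/C_0$. Also $\ell'\ge\max\{\mu,\ell/C_0\}$, so $1\le\rho\le\nu$.

Replace $f$ by $(\ell'/\rho)t^2f(x/t)$, and scale the surrogates in the same way. Their curvatures now lie in $[\ell'/\rho,\ell']\subseteq[\mu,\ell]$. The gradient is Lipschitz with constant

$$
C_0\nu\ell'/\rho=C_0\max\{\nu\mu,\ell'\}\le L.
$$

Choose $t$ so that $(\ell'/\rho)\,t\,\beta\sqrt{\rho\nu}/2=2\epsilon$. By Lemmas 3.3 and 3.4, the gradient norm is at least $2\epsilon$ throughout the first $T$ epochs. The initial gap is at most

$$
\frac{16\epsilon^2}{\beta^2\ell'\nu}\,C_0(T+\nu)\le C_1\frac{\epsilon^2}{\ell}\Big(\frac T\nu+1\Big),\qquad C_1=\frac{16C_0^2}{\beta^2}.
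$$

For $B\ge2C_1$, the choice $T=\lfloor\nu B/(2C_1)\rfloor$ makes this gap at most $\Delta$ and gives $T\ge cSB$. ∎

**Corollary 3.1.** Let $B\ge C$. Over all instances satisfying Assumption 2.1, with arbitrary block dimensions, the worst-case value of $\mathbb EN_\epsilon$ is $\Theta(SB)$ for PR-BSUM and $\Theta(B)$ for independent sampling. No rule that visits every block once per epoch improves on PR-BSUM by more than a constant factor in the worst case, even if it chooses the order with full knowledge of $f$.

*Proof.* Combine Theorem 2.1, Theorem 3.1 and Lemma 3.1. ∎

**Remark 3.1.** Tighter surrogates can make PR-BSUM much slower. Take $L=\ell$ and $\mu=\ell/m$. The surrogates of Theorem 3.1 lie below the standard ones and require $\Omega(mB)$ epochs. On the same objective, the standard surrogates require only $O(B)$ epochs in expectation. So although convergence in [1] needs no curvature of the surrogates, the worst-case rate depends on it.

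## IV. Block Gradient Descent With Block Lipschitz Gradients

Assumption 2.1 bounds the block curvature of $f$ by $\ell$ from above only, and $W_2$ uses this freedom. Analyses of block gradient descent often assume a two-sided bound. The slowdown persists under that assumption.

**Theorem 4.1.** There are absolute constants $c,C>0$ with the following property. Let $m\ge1$, $0<\ell\le L$, $S=\min\{m,L/\ell\}$ and $B\ge C$. Then there is an unconstrained instance satisfying Assumption 2.1 with the standard surrogates, in which each $\nabla_jf$ is $\ell$-Lipschitz in $x_j$, such that

$$
N_\epsilon\ge c\min\{S,\sqrt S\ln B\}\,B\qquad\text{for every sequence of permutations.}
$$

*Proof.* We keep $f_0$, copy the marks into a vector shared by the blocks, and read this vector with a term that is affine in each block.

*Parameters.* Choose a small absolute constant $\beta$, and then a large absolute constant $C_2\ge\max\{K_0,1/\beta\}$. Put $S_1=S/C_2$. By Lemma 3.1, we may assume $S_1\ge18^2$. For $\ln B\ge2$, define

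$$
\Gamma=\min\{\tfrac12\ln B,\sqrt{S_1}\},\qquad
K=\Big\lceil\frac m{\Gamma\sqrt{S_1}}\Big\rceil,\qquad
\nu=\frac mK,\qquad\lambda=\frac{\sqrt\nu}\Gamma.
$$

Then $\Gamma\ge1$, $K\ge C_2$, and

$$
9\le\tfrac12\Gamma\sqrt{S_1}\le\nu\le S_1,\qquad\lambda^2\nu\le S_1,\qquad\lambda^2/K\le\beta. \tag{14}
$$

*The objective.* Besides its clock and array entries, block $j$ now contains $h_j\in\mathbb R$ and $q_j\in\mathbb R^m$. Let $\Pi_j$ set the $j$-th entry of a vector to zero, and redefine

$$
z=\frac1{\sqrt{\beta K}}\sum_j\Pi_jq_j.
$$

Put $Z_e=V_{b_{2e-1}}-V_{b_{2e}}$ and $\zeta_e=\alpha_{b_{2e-1}}-\alpha_{b_{2e}}$. Let $f=f_0+\beta(R+P)$, where

$$
R=-\sum_{e=1}^T\Big[\zeta_e(s)\big\langle\sigma(z)-Z_e(s)\sigma(a_e),\sigma(a_e)\big\rangle+n_*\int_0^s\zeta_eZ_e'\Big],
$$

$$
P=\sqrt\nu\,\langle h,z\rangle\,\eta\big(\|h\|^2+\lambda^2\|z\|^2\big),\qquad
\eta(t)=1-\gamma\Big(\frac1\Gamma\ln\frac t{2\lambda^2}\Big),
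$$

with $\eta(0)=1$. Appendix B shows that

$$
\|\nabla_{jj}^2f\|\le1,\qquad\|\nabla^2f\|\le S,\qquad f(0)-\inf f\le C\big(T+\nu\exp\Gamma\big). \tag{15}
$$

*The iterates.* We claim that under unit block gradient steps the clock and arrays follow (9), and that throughout epoch $e$,

$$
h=0,\qquad z=Z_e(s)a_e. \tag{16}
$$

At such a point, $\|z\|^2\le2$. Hence the gradient of $P$ is $\sqrt\nu z$ in $h$ and zero in the other variables. On the support of $\zeta_e$ the array $a_e$ is complete, so

$$
\partial_sR=\zeta_eZ_e'\big(\|a_e\|^2-n_*\big)=0,\qquad
\nabla_zR=-\zeta_ea_e,\qquad\nabla_{a_e}R=\zeta_eZ_ea_e.
$$

The terms of $R$ from other epochs have zero gradient.

If block $j$ is selected, entry $j$ of $a_e$ is zero. Therefore $h_j$ does not move, and (9) holds. The update of $q_j$ changes $z$ by $\zeta_e\Pi_ja_e/K=\zeta_ea_e/K$. By (10), this preserves (16), since $Z_e=0$ while $a_e$ is being written. At the end of the epoch $z=0$, so the induction continues into the next one.

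If $w(s)=1$, the gradient in $\xi$ has norm $\sqrt\nu$. Otherwise $Z_e(s)=1$, and $\|\nabla_hf\|=\beta\sqrt\nu\|a_e\|\ge\beta\sqrt\nu$. Thus $\|\nabla f\|\ge\beta\sqrt\nu$ for $T$ epochs.

*Scaling.* Replace $f$ by $\ell t^2f(x/t)$, where $\ell t\beta\sqrt\nu=2\epsilon$. By (15), the block and global Lipschitz constants are at most $\ell$ and $L$. Since $\exp\Gamma\le\sqrt B$, the initial gap is at most $C_3(\epsilon^2/\ell)(T/\nu+\sqrt B)$ for an absolute constant $C_3\ge1$.

For $B\ge4C_3^2$, we may therefore take $T=\lfloor\nu B/(2C_3)\rfloor$. The lower bound on $\nu$ in (14) completes the proof. ∎

**Remark 4.1.** For $L=m\ell$ and $\ln B\ge\sqrt m$, with $B\ge C$, randomly permuted block gradient descent is $\Theta(m)$ times slower than independent sampling in the worst case. Hence the equivalence of the two rules proved in [11] does not extend to nonconvex block problems.

## V. Conclusions

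For smooth nonconvex objectives and smooth, strongly convex surrogates, PR-BSUM is slower than independent sampling by a worst-case factor of order $\min\{m,L/\mu\}$. The guarantee obtained from the first-block argument of [1] can thus be improved by a factor of order $\max\{1,m\mu/L\}$ and no more. No other way of choosing the permutations does better.

We have not determined whether the same factor is attained with scalar blocks or on SNMF instances. With block Lipschitz gradients, our bounds match for sufficiently small $\epsilon$ but leave a gap when $\ln B\ll\sqrt S$.

## Appendix A. Proof of (11)

Each factor of a gate is a smooth function of a squared norm and is constant outside the unit ball. Its derivatives of order at most three are therefore bounded independently of the dimension. Likewise, $\sigma$ and its first three derivatives are bounded.

Fix a point, and let $i$ be the smallest index such that the point lies in the closed support of $\chi_i$. Then $\sum_{l>i}\|b_l\|^2\le1$. Every later gate whose support contains the point contributes at least $1/4$ to this sum. Hence at most five gates are active. It follows that $z$ and $W_1/\rho$, as functions of $(a,b,\theta)$, have values and first three derivatives bounded by $C$.

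The map $x\mapsto(b,\theta)$ has squared norm $\nu/\rho$, and its restriction to one block has norm at most $1$. Thus

$$
|W_1|\le5\rho,\qquad\|\nabla^2W_1\|\le C\nu,\qquad\|\nabla_{jj}^2W_1\|\le C\rho.
$$

Next, $0\le\omega'(t)\le\min\{t,3\}$ and $-6/\lambda^2\le\omega''\le1$. Moreover, $\omega'$ vanishes for $t\ge3+\lambda^2$. The eigenvalues of $\nabla^2\Omega$ are $\omega''(t)$ and $\omega'(t)/t$, so

$$
0\le\Omega\le12\lambda^2,\qquad\|\nabla\Omega\|\le3,\qquad-6\lambda^{-2}I\preceq\nabla^2\Omega\preceq I.
$$

Let dots denote derivatives along a line with a unit direction vector. The second derivative of $W_2/\rho$ along that line is

$$
\nabla^2\Omega(z)[\dot z,\dot z]
+\big\langle\nabla\Omega(z)-\nabla\Omega(z+\lambda h),\ddot z\big\rangle
-\nabla^2\Omega(z+\lambda h)[\dot z+\lambda\dot h,\dot z+\lambda\dot h].
$$

The first two terms are bounded by $C$ in absolute value. Since $\|\dot z+\lambda\dot h\|\le C\lambda$, the last term, including its sign, lies between $-C\lambda^2$ and $C$. Using $\rho\lambda^2=\nu$, we get

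$$
|W_2|\le12\nu,\qquad-C\nu I\preceq\nabla^2W_2\preceq C\rho I.
$$

This proves (11). The same description shows that $f$ has bounded third derivatives for each fixed choice of parameters. ∎

## Appendix B. Proof of (15)

The functions $\zeta_e$ have disjoint supports. Hence $|R|\le CT$, and the Hessian of $R$ in $(s,a,z)$ has norm at most $C$. The map $x\mapsto(s,a,z)$ has squared norm at most $\nu/\beta$. Its restriction to one block has norm at most $1$, because $\beta K\ge1$. Thus $\beta R$ has Hessian norm at most $C\nu$ and block Hessian norm at most $C\beta$.

For $P$, put $v=(h,\lambda z)$, $t=\|v\|^2$ and $Q(v)=\Gamma\langle h,\lambda z\rangle$, so that $P=Q\,\eta(t)$. We have

$$
|Q|\le\Gamma t/2,\qquad\|\nabla Q\|=\Gamma\sqrt t,\qquad t|\eta'(t)|+t^2|\eta''(t)|\le C/\Gamma.
$$

The product rule gives $\nabla_v^2P=\eta\nabla_v^2Q+E$, where

$$
E=2\eta'\big(\nabla Q\,v^T+v\,\nabla Q^T\big)+Q\big(2\eta'I+4\eta''vv^T\big),\qquad\|E\|\le C.
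$$

Block $j$ can change only entry $j$ of $h$, and it cannot change entry $j$ of $z$. Therefore $Q$ is affine in each block, and $\eta\nabla^2Q$ contributes nothing to the block Hessians.

By (14), the map $x\mapsto v$ has norm at most $1$ on one block and squared norm at most $S_1/\beta$ overall. Also $\|\nabla_x^2Q\|\le\nu/\sqrt\beta$. Hence $\beta P$ has block Hessian norm at most $C\beta$ and Hessian norm at most $CS_1$.

Together with (8), these estimates give

$$
\|\nabla_{jj}^2f\|\le C(1/K+\beta)\le1,\qquad\|\nabla^2f\|\le CS_1\le S,
$$

for small $\beta$ and large $C_2$. Finally, $\eta(t)=0$ for $t\ge2\lambda^2\exp\Gamma$, so $|P|\le\Gamma\lambda^2\exp\Gamma\le\nu\exp\Gamma$. Since $f(0)=0$, the gap bound follows. ∎
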